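# An Algorithm for Rounding Lifted Free-Discontinuity Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be lost when a free-discontinuity functional is replaced by its convex lifting. We treat images with values in $[0,1]$ on a cube of dimension $n\ge2$, and isotropic regularizers with a finite convex gradient cost $F$ and a concave jump cost $g$, both nondecreasing, with $F'(\infty)=g'(0)$. Over all continuous nonnegative data terms, the worst ratio between the true and the lifted minimum is
$$\frac{F'(0)+g'(0)}{F'(0)+g(1)}$$
up to an absolute constant, and has exactly this value when $F'(0)=0$. The lifting is exact for all data terms if and only if $g$ is linear. The upper bound rests on a multiscale thresholding algorithm, which also gives a constant-factor approximation for metric labeling on arbitrary graphs whenever the metric is monotone with respect to an ordering of the labels.

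## 1. Introduction

In 2009 Pock, Cremers, Bischof and Chambolle [19] turned the calibration method of Alberti, Bouchitté and Dal Maso [1] into an algorithm. The approach applies to energies
$$E(u)=\int_\Omega\rho(x,u(x))\,dx+R(u),$$
$$R(u)=\int_\Omega F(|\nabla u|)\,dx+\int_{S_u}g(|u^+-u^-|)\,d\mathcal H^{n-1}+g'(0)\,|D^cu|(\Omega).\tag{1}$$
The Mumford-Shah regularizer has $F(p)=p^2$ and $g(r)=\nu$ for $r>0$. One replaces the subgraph of $u$ by a function $v(x,t)\in[0,1]$, minimizes a convex functional of $v$, and thresholds the result. The lifted problem is convex even if $\rho$ is not, as happens in stereo matching and phase unwrapping.

It is observed in [19] that a coarea formula would make this procedure globally optimal. Such a formula holds when $R$ is convex in $Du$, and fails for Mumford-Shah. We ask for which regularizers it holds, exactly or up to a factor, and how large that factor must be.

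### 1.1. Related Work

Exactness for convex regularizers is proved in [20], following the discrete result of Ishikawa [13]. In dimension one the Mumford-Shah lifting is also exact [7, 5]. Carioni and Patrini [6] recently showed that in the plane it has a nonzero gap for the crack tip. Approximate coarea formulas were introduced for partitions by Lellmann, Lenzen and Schnörr [17]. Their factor is 2 for the Potts model and grows with the ratio of the largest to the smallest jump cost.

The discrete counterpart is metric labeling. Constant factors are known for the Potts metric and hierarchically separated trees [15], for tree metrics [3], for the truncated linear metric [11, 8], and for $|s-t|^\alpha$ with fixed $\alpha<1$ [18]. For a general metric on $M$ labels the gap of the linear program is $O(\log M)$ [15, 9], and this is sharp [14]. To our knowledge no constant bound was known for all concave functions of $|s-t|$.

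We use several existing ideas. Our subdivision of the label axis is modeled on that of bounded turning curves by Herron and Meyer [12], which Freeman and Gartland [10] combined with martingales to study Lipschitz functions on quasiarcs. Exponential clocks are taken from [4]. Multivalued maps appear as obstructions to lifting in [16], for vector-valued targets.

### 1.2. Contribution

Theorem 1 determines the worst-case gap for the regularizers (1) up to a constant independent of $F$, $g$ and $n$. Its lower bound holds for every local convex relaxation, so none improves on the lifting of [1] by more than this constant.

Theorem 2 rounds all distributions on an ordered label set simultaneously, with constant loss, for every monotone metric. Theorem 3 uses it to determine the discrete gap of every nondecreasing doubling prior $V(|s-t|)$, up to a factor depending only on the doubling constant.

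Throughout, $C_0=3000$. This constant has not been optimized, and in the special cases listed above much smaller ones are available.

## 2. Convex Relaxation for Free-Discontinuity Functionals

Let $\Omega=(-\frac12,\frac12)^n$, $n\ge2$, and $u\in BV(\Omega;[0,1])$. Let $F:[0,\infty)\to[0,\infty)$ be convex and $g:[0,1]\to[0,\infty)$ concave. Both are nondecreasing and vanish at $0$, where $g$ may jump. We assume the usual compatibility condition
$$\theta:=\lim_{p\to\infty}\frac{F(p)}p=\lim_{r\to0^+}\frac{g(r)}r\in(0,\infty],$$
and set
$$a=F'(0),\qquad b=g(1).$$
Then $a\le\theta$ and $br\le g(r)\le\theta r$. If $\theta=\infty$, the last term of (1) imposes $D^cu=0$. The functional $R$ is lower semicontinuous under weak* convergence in $BV$ [2, Theorem 5.4]. Its sublevel sets are bounded in $BV$, hence compact in $L^1$. We write $R(u,A)$ for the energy in an open set $A\subset\Omega$.

The lifted variable is $v(x,t)=\mu_x((t,1])$, where $(\mu_x)$ is a measurable family of probability measures on $[0,1]$. The subgraph $\mathbf 1_u$ corresponds to $\mu_x=\delta_{u(x)}$. Let $F^*(y)=\sup_{p\ge0}(yp-F(p))$. This function vanishes on $[0,a]$ and is finite on $[0,\theta)$.

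Let $K(A)$ be the set of continuous fields $\varphi=(\varphi^x,\varphi^t)$ with compact support in $A\times[0,1]$ such that $\varphi^x$ is $C^1$ and
$$\varphi^t\ge F^*(|\varphi^x|),\qquad\Big|\int_{t_1}^{t_2}\varphi^x(x,t)\,dt\Big|\le g(|t_2-t_1|)\tag{2}$$
everywhere. With $\psi(x,t)=\int_0^t\varphi^x(x,s)\,ds$, define
$$\mathcal R(v,A)=\sup_{\varphi\in K(A)}\int\varphi\,Dv,\qquad\int\varphi\,Dv=-\int_\Omega\int(\operatorname{div}_x\psi+\varphi^t)\,d\mu_x\,dx.$$
We omit $A$ when $A=\Omega$. The lifted energy is
$$\mathcal E(v)=\int_\Omega\int\rho\,d\mu_x\,dx+\mathcal R(v).\tag{3}$$
For Mumford-Shah this is the problem of [19], with the data term written separately.

More generally, a functional $\mathcal S(v,A)\in[0,\infty]$ is a *local relaxation* if it is convex in $v$, subadditive in the open set $A$, and satisfies $\mathcal S(\mathbf 1_u,A)\le R(u,A)$ for $u\in SBV$. The functional $\mathcal R$ is one. Subadditivity follows from a partition of unity in $x$, and the last property follows from (2) and the flux formula [1, Lemma 2.10]
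$$\int\varphi\,D\mathbf 1_u=\int_\Omega\big(\varphi^x(x,u)\cdot\nabla u-\varphi^t(x,u)\big)\,dx+\int_{S_u}\Big(\int_{u^-}^{u^+}\varphi^x\,dt\Big)\cdot\nu_u\,d\mathcal H^{n-1}.$$

The *gap* of $\mathcal S$ is the least $\gamma\in[1,\infty]$ such that $\min E\le\gamma\inf\mathcal E$ for every continuous $\rho\ge0$ on $\overline\Omega\times[0,1]$, with $\mathcal S$ in place of $\mathcal R$ in (3).

**Theorem 1.** *Under the assumptions above, let $\kappa=(a+\theta)/(a+b)$.*

*(i) Every local relaxation has gap at least $\kappa$.*

*(ii) If $\theta<\infty$ and $\mathcal R(v)<\infty$, there is a random function $u$ such that*
$$\mathbb E\,\mathbf 1_u=v,\qquad\mathbb E\,R(u)\le\min\Big\{\frac\theta b,\ C_0\frac\theta a\Big\}\,\mathcal R(v).\tag{4}$$

The first identity in (4) implies that the expected data term of $u$ equals that of $v$. Also, the minimum in (4) is at most $(C_0+1)\theta/(a+b)$. This gives the following classification.

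**Corollary 1.** *The gap $\gamma$ of $\mathcal R$ satisfies $\kappa\le\gamma\le(C_0+1)\kappa$. Moreover:*

- *$\gamma=1$ if and only if $g$ is linear;*
- *$\gamma=\infty$ if and only if $g'(0)=\infty$;*
- *if $F'(0)=0$, then $\gamma=g'(0)/g(1)$.*

We prove (i) now and (ii) in Section 3.3.

*Proof of (i).* The construction is a spiral staircase. Every single function must jump along a cut, but in a mixture of $L$ floors only one floor has to.

Fix $0<\omega<\frac12$ and $\delta=1/L$ with $L\in\mathbb N$. Let $h(x)=\delta x_2/\omega$ on the strip $\{x_1>0,\ 0<x_2<\omega\}$, and $h=0$ elsewhere. The upper edge and the end of the strip are
$$\Gamma=\{x_1\ge0,\ x_2=\omega\},\qquad\Gamma_0=\{x_1=0,\ 0\le x_2\le\omega\}.$$
Put $u_k=h+k\delta$ for $0\le k<L$ and $v=\frac1L\sum_k\mathbf 1_{u_k}$. By convexity,
$$\mathcal S(v,\Omega\setminus\Gamma)\le\tfrac12\omega F(\delta/\omega)+\omega g(\delta).$$

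Let $\tilde u_k=u_k$ for $x_2<\omega$ and $\tilde u_k=u_{(k+1)\bmod L}$ for $x_2>\omega$. Then also $v=\frac1L\sum_k\mathbf 1_{\tilde u_k}$. Only $\tilde u_{L-1}$ jumps across $\Gamma$, and its jump has height 1. We use this decomposition in a neighborhood of $\Gamma$, apply subadditivity, and shrink the neighborhood. This gives
$$2\mathcal S(v,\Omega)\le\omega F(\delta/\omega)+\delta b+2\omega g(\delta).\tag{5}$$

The function $e^{2\pi ih/\delta}$ is continuous outside $\Gamma_0$, so
$$\rho(x,t)=\lambda\operatorname{dist}(x,\Gamma_0)\,\big|e^{2\pi it/\delta}-e^{2\pi ih(x)/\delta}\big|^2\tag{6}$$
is continuous. The data term of $v$ vanishes, and $\min E\le R(u_0)$ for all $\lambda$. As $\lambda\to\infty$, a subsequence of minimizers of $E$ therefore converges to some $u$ with $u-h\in\delta\mathbb Z$ a.e. and $R(u)\le\lim_\lambda\min E$. In particular $\nabla u=\nabla h$ a.e.

Consider the circles $x_1^2+x_2^2=r^2$ with $\omega<r<\frac12$ and $x_3,\dots,x_n$ fixed. On each of them $e^{2\pi ih/\delta}$ is continuous and has degree one, so it has no continuous logarithm. By the slicing theorem [2, Theorem 3.108] in polar coordinates, almost every circle meets $S_u$ at a jump whose height is a nonzero multiple of $\delta$. The map $x\mapsto(r,x_3,\dots,x_n)$ is 1-Lipschitz, so these jumps have $\mathcal H^{n-1}$ measure at least $\frac12-\omega$. With (5), the gap is at least
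$$\frac{\omega F(\delta/\omega)+(1-2\omega)g(\delta)}{\omega F(\delta/\omega)+\delta b+2\omega g(\delta)}.\tag{7}$$
Letting $\delta\to0$ and then $\omega\to0$ gives $\kappa$, also when $\theta=\infty$. ∎

## 3. Rounding Algorithms

### 3.1. Discrete Setting

Consider a finite graph with edge weights $w_{xy}\ge0$, labels $\{0,\dots,M\}$, data costs $\rho_x\ge0$ and a pairwise cost $d$. The labeling problem and its linear programming relaxation are
$$\min_u\ \sum_x\rho_x(u_x)+\sum_{xy}w_{xy}\,d(u_x,u_y),\qquad\min_\mu\ \sum_x\int\rho_x\,d\mu_x+\sum_{xy}w_{xy}\,W_d(\mu_x,\mu_y).\tag{8}$$
Here $W_d(\mu,\mu')$ is the least expected cost of a coupling of $\mu$ and $\mu'$.

A metric $d$ is *monotone* if $d(s,t)\le d(s',t')$ whenever $s'\le s\le t\le t'$. Examples are the metrics $g(|s-t|)$ with $g$ concave and nondecreasing, and all ultrametrics after a suitable ordering of the labels.

### 3.2. A Multiscale Thresholding Algorithm

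Let $d$ be a monotone metric, normalized by $d(0,M)=1$. Extend it to $[0,M]$ by
$$d(s,t)=\int_0^1d(\lfloor s+z\rfloor,\lfloor t+z\rfloor)\,dz.\tag{9}$$
This is a continuous monotone metric, and it is additive along each interval $[i,i+1]$.

**Cells.** A cell of level $j$ will be an interval $J=[x,y]$ with $4^{-j}\le d(x,y)<2\cdot4^{-j}$. The root is $[0,M]$.

To subdivide $J$, put $\eta=4^{-j-1}$ and $x_0=x$. While $d(x_i,y)\ge2\eta$, let $x_{i+1}$ be the largest point with $d(x_i,x_{i+1})=\eta$. Once $d(x_i,y)<2\eta$, end with $x_{i+1}=y$. By the triangle inequality, the children $J_k=[x_{k-1},x_k]$, $1\le k\le N$, are cells of level $j+1$, and $N\ge4$. We call $J$ *flat* if $N=4$ and *rough* if $N\ge5$.

We stop at a level where all cells have Euclidean length at most $\frac12$. These cells are the leaves.

**Means.** Let $G$ be bounded and nondecreasing. For a leaf, let $c_J(G)$ be the mean of $G$ on $J$. For any other cell, let $c_J(G)$ be the arithmetic mean of the numbers $c_k=c_{J_k}(G)$. These satisfy $c_1\le\dots\le c_N$.

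**Redrawing the threshold.** Each rough cell carries standard exponential variables $\xi_1,\dots,\xi_{N-1}$ and a uniform variable $U\in(0,1]$. All these variables are independent, also between cells.

For $q\in(c_1,c_N]$, let $i$ minimize $\xi_i/(c_{i+1}-c_i)$ and set
$$T_J^G(q)=(1-U)c_i+Uc_{i+1}.$$
For all other $q$, and for flat cells, set $T_J^G(q)=q$.

**Output.** Define maps $Y_J^G:\mathbb R\to J$ as follows. On a leaf $[x,y]$, let $Y_J^G(q)=x+|\{t\in J:G(t)<q\}|$. On any other cell, let
$$Z_J^G(q)=x_0+\sum_{k=1}^N\big(Y_{J_k}^G(q)-x_{k-1}\big),\qquad Y_J^G=Z_J^G\circ T_J^G.\tag{10}$$
Draw one further independent uniform $q\in[0,1]$. For a distribution $\mu$ on the labels, put $G(t)=\mu([0,t])$ and return $X_\mu=Y^G_{[0,M]}(q)$. The same random variables are used for all $\mu$.

Without rough cells this is ordinary thresholding. In a rough cell, sliding a threshold through all the children could be expensive, so it is redrawn instead.

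**Theorem 2.** *For every monotone metric $d$ and all distributions $\mu,\mu'$ on $\{0,\dots,M\}$, the label $X_\mu$ has law $\mu$ and*
$$\mathbb E\,d(X_\mu,X_{\mu'})\le C_0\,W_d(\mu,\mu').$$

Appendix A contains the proof. Applied to a solution of the linear program in (8), the labeling $u_x=X_{\mu_x}$ has expected energy at most $C_0$ times the optimum.

The rounding is efficient. On a cell with no label in its interior, $G$ is constant and no subdivision has to be computed. Each level has at most $M$ other cells. Each of these has at most $8M$ children, since at most seven fit in any $[i,i+1]$. The number of arithmetic operations is thus polynomial in $M$ and $\log(1/\min_i d(i,i+1))$.

### 3.3. Continuous Setting

*Proof of Theorem 1(ii).* It suffices to prove (4) in the limit along a sequence $v_k\to v$ in $L^1$. Indeed, $R$ has compact sublevel sets, so laws with bounded $\mathbb E R(u)$ are tight in $L^1$. Both assertions pass to a weak limit, because $R$ is lower semicontinuous and $u\mapsto\mathbf 1_u$ is an $L^1$ isometry.

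*Smoothing.* For $0<\alpha<1$, let $(z,z_0)$ be random with a smooth density compactly supported in $\{|z|<(1-\alpha)/4\}\times(0,1-\alpha)$. Replace $\mu_x$ by the law of $\alpha t+z_0$, where $t$ has law $\mu_{\alpha x+z}$. Testing the new function with $\varphi\in K$ amounts to testing $v$ with $\alpha^{-n}$ times an average of the fields
$$(y,t)\mapsto(\alpha^2\varphi^x,\varphi^t)\big((y-z)/\alpha,\ \alpha t+z_0\big).$$
These fields belong to $K$, so $\mathcal R$ grows by at most the factor $\alpha^{-n}$.

Mixing in a small multiple of the uniform distribution, for which $\mathcal R=0$, does not increase $\mathcal R$. We may thus assume that $\mu_x$ has a smooth positive density $m(x,t)$ on $\overline\Omega\times[0,1]$.

*The factor $\theta/b$.* Define $u_s$ by $v(x,u_s(x))=s$, with $s$ uniform in $(0,1)$. Then $\mathbb E\mathbf 1_{u_s}=v$, and a change of variables gives
$$\mathbb E R(u_s)=\iint F\Big(\frac{|\nabla_xv|}m\Big)m\,dt\,dx=\sup_{\varphi^x}\iint\big(\varphi^x\cdot\nabla_xv-F^*(|\varphi^x|)\,m\big)\,dt\,dx.$$
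The supremum is over $C^1$ fields, compactly supported in $x$, with $\max|\varphi^x|<\theta$. For each of them, $\frac b\theta(\varphi^x,F^*(|\varphi^x|))$ lies in $K$, because $F^*$ is convex, $F^*(0)=0$ and $g(r)\ge br$. Hence $\mathbb E R(u_s)\le\frac\theta b\mathcal R(v)$.

*The factor $C_0\theta/a$.* Suppose $a>0$. Let $\chi_0,\dots,\chi_M$ be the piecewise linear hat functions at the points $i/M$, and put $p_i(x)=\int\chi_i\,d\mu_x$. Apply Theorem 2 with $d(i,j)=g(|i-j|/M)$ and set $u(x)=X_{p(x)}/M$. Then $\mathbb E\mathbf 1_u\to v$ in $L^1$ as $M\to\infty$.

By Kantorovich duality, $W_d(p,p')=\|p-p'\|$, where for vectors with zero sum
$$\|\sigma\|=\max\Big\{\sum_i\sigma_i\zeta_i:\ \zeta_0=0,\ |\zeta_i-\zeta_j|\le d(i,j)\Big\}.$$
For every unit vector $e$ and every $\eta>0$ it follows that
$$\mathbb E\int_{\Omega\cap(\Omega-\eta e)}\frac{g(|u(x+\eta e)-u(x)|)}\eta\,dx\le C_0\int_\Omega\|\partial_ep\|\,dx.$$
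By Fatou's lemma, $u$ is almost surely in $BV$. It has finitely many values, so almost every one-dimensional slice is a step function. Slicing and Fatou's lemma give
$$\mathbb E\int_{S_u}g(|u^+-u^-|)\,|\nu_u\cdot e|\,d\mathcal H^{n-1}\le C_0\int_\Omega\|\partial_ep\|\,dx.\tag{11}$$

Choose measurable maximizers $\zeta(x,e)$ for $\|\partial_ep(x)\|$. With integrals over the unit sphere, put
$$\psi_i(x)=\frac{\int e\,\zeta_i(x,e)\,de}{\int|e_1|\,de}.$$
Testing against unit vectors shows that $|\psi_i-\psi_j|\le d(i,j)$. Integrating (11) over $e$ gives
$$\mathbb E R(u)\le C_0\int_\Omega\sum_i\psi_i\cdot\nabla p_i\,dx.$$

After cutting off and mollifying, we may take $\psi_i\in C_c^\infty(\Omega)$, with an arbitrarily small error. The last integral is then $-\iint\operatorname{div}_x\psi\,d\mu_x\,dx$, where
$$\psi(x,t)=\sum_i\psi_i(x)\chi_i(t)=\int_0^1\psi_{\lfloor Mt+z\rfloor}(x)\,dz.$$
Jensen's inequality for $g$ gives $|\psi(x,t)-\psi(x,s)|\le g(|t-s|)$, and so $|\partial_t\psi|\le\theta$. These bounds survive extending $\psi$ constantly in $t$ and mollifying. Since $F^*$ vanishes on $[0,a]$, the field $(\frac a\theta\partial_t\psi,0)$ then lies in $K$. Therefore $\mathbb E R(u)\le C_0\frac\theta a\mathcal R(v)$. ∎

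### 3.4. Priors That Are Not Metrics

Let $V:\mathbb N_0\to[0,\infty)$ be nondecreasing with $V(0)=0<V(1)$. Let $\gamma(V)$ be the worst ratio of the two minima in (8) for $d(s,t)=V(|s-t|)$, over all $M$, graphs and data. For positive integers put
$$\sigma(r)=\frac{V(r)}r,\qquad\kappa(V)=\sup_{r_1\le r\le r_2}\frac{\sigma(r)}{\max\{\sigma(r_1),\sigma(r_2)\}}.$$

**Theorem 3.** *If $V(2r)\le D\,V(r)$ for all $r$, then*
$$\tfrac19\,\kappa(V)\le\gamma(V)\le(C_0+1)D^2\,\kappa(V).$$

*Proof. Lower bound.* Given $r_1\le r\le r_2$, put $N=\lceil r/r_1\rceil+1$ and $\delta=Nr_1$, so that $r+r_1\le\delta\le3r$. If $r_2<\delta$, then $\sigma(r)\le3\sigma(r_2)$ and there is nothing to prove.

Otherwise let $L=\lfloor r_2/\delta\rfloor\ge r_2/(2\delta)$ and $M=L\delta$. Take the unweighted cycle $0,1,\dots,N$. At vertex $i$, labels in $ir_1+\delta\mathbb Z$ are free and all others cost $V(r)$.

Let $\mu_i$ be uniform on $\{ir_1+k\delta:0\le k<L\}$. Along the closing edge only a mass $1/L$ has to move. The relaxed cost is thus at most
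$$NV(r_1)+V(L\delta)/L\le\delta\sigma(r_1)+2\delta\sigma(r_2)\le9r\max\{\sigma(r_1),\sigma(r_2)\}.$$
For a labeling with free labels, the increments around the cycle are congruent to $r_1,\dots,r_1,0$ modulo $\delta$ and sum to zero. One of them is negative, hence of size at least $\delta-r_1\ge r$. So every labeling costs at least $V(r)$.

*Upper bound.* Assume $\kappa(V)<\infty$. Put $\sigma_-(r)=\min_{k\le r}\sigma(k)$, $\sigma_+(r)=\inf_{k\ge r}\sigma(k)$ and $V_\pm(r)=r\sigma_\pm(r)$, with $V_\pm(0)=0$. Then
$$\max\{V_-,V_+\}\le V\le\kappa(V)\max\{V_-,V_+\}.$$
The function $V_-(r)=\min_kV(k)\max\{1,r/k\}$, $r\ge1$, is nondecreasing, and $V_-(r)/r$ is nonincreasing. It therefore defines a monotone metric, and we round with this metric. If $\inf\sigma$ is not attained, then $V_+\le V_-$ and Theorem 2 finishes the proof.

Suppose the infimum is attained at $\ell$. Then $V_-(r)=\sigma(\ell)r$ for $r\ge\ell$. Add unused labels so that $M=4^j\ell$. All cells of level less than $j$ are flat, and those of level $j$ have length $\ell$. By Lemma 1(a) in Appendix A, $X_\mu$ lies in a common cell of level $j$ with the quantile $Q_\mu=|\{t\in[0,M]:G(t)<q\}|$. Thus $|X_\mu-Q_\mu|\le\ell$.

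Write $r=|X_\mu-X_{\mu'}|$ and $r'=|Q_\mu-Q_{\mu'}|$. If $r\le4\ell$, then
$$V_+(r)\le r\sigma(4\ell)\le\tfrac{D^2}4V_-(r).$$
Otherwise $r\le2r'$. The function $H(k)=\sum_{i=1}^k\sigma_+(i)$ is convex, nondecreasing and at most $V$. Since $\sigma_+(4k)\le\frac{D^2}4\sigma_+(k)$,
$$V_+(r)\le2r'\sigma_+(2r')\le\tfrac12D^2r'\sigma_+(\lceil r'/2\rceil)\le D^2H(r').$$
The quantile coupling is optimal for convex costs, so $\mathbb E H(r')=W_H(\mu,\mu')\le W_V(\mu,\mu')$. Altogether,
$$\mathbb E V(r)\le\kappa(V)D^2\big(\mathbb E V_-(r)+\mathbb E H(r')\big)\le(C_0+1)D^2\kappa(V)\,W_V(\mu,\mu').\qquad∎$$

## 4. Examples

### 4.1. Mumford-Shah

The gap is infinite for every $\nu>0$. With $\omega=\delta=1/L$, the ratio (7) is at least $\nu(L-2)/(1+3\nu)$. The data term (6) is a weighted phase unwrapping term. This lower bound makes no claim about the quadratic fidelity term used in [19].

### 4.2. Truncated Total Variation

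Let $g(r)=\min\{r,\tau\}$ with $0<\tau<1$. For $F(p)=p$ the gap lies between $2/(1+\tau)$ and $C_0$. If $F$ is instead a Huber function with asymptotic slope 1, the gap is exactly $1/\tau$, however small the quadratic zone is. Smoothing the corner of the total variation therefore destroys the uniform guarantee.

### 4.3. Robust Discrete Priors

Every concave nondecreasing prior has $\gamma(V)\le C_0$. A sum of a concave and a convex prior has $\kappa(V)\le2$, so its gap is finite if it is doubling. The truncated quadratic $\min\{r^2,\tau^2\}$, $\tau\in\mathbb N$, has $\kappa(V)=\tau$. Its gap is thus of order $\tau$, which matches the upper bound of [8].

## 5. Conclusion

For the regularizers (1) and arbitrary data terms, the loss caused by lifting is governed by the three numbers $F'(0)$, $g'(0)$ and $g(1)$. A spiral staircase gives the lower bound, and ordinary or multiscale thresholding attains it up to an absolute constant. We have not determined the exact gap when $F'(0)>0$ and $g$ is nonlinear with finite slope, nor the best constant in Theorem 2.

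## Appendix A

For a cell $J$ of level $j$ write $\Delta=4^{-j}$. If $J$ is not a leaf, put $I_i=(c_i,c_{i+1}]$ for $0\le i\le N$, with $c_0=-\infty$ and $c_{N+1}=\infty$. Infima and suprema of $G$ are taken over interiors of cells.

**Lemma 1.** *The following hold for every cell $J=[x,y]$ and every outcome of the random variables.*

*(a) $Y_J^G(q)=x$ if $q\le\inf_JG$, and $Y_J^G(q)=y$ if $q>\sup_JG$. Also $Y_J^{G+c}(q+c)=Y_J^G(q)$ for constants $c$.*

*(b) $Y_{J_k}^G(q)$ is the projection of $Z_J^G(q)$ onto $J_k$. For $q\in I_i$ it is the right endpoint of $J_k$ if $k<i$, and the left endpoint if $k>i+1$.*

*(c) The total variation of $q\mapsto Y_J^G(q)$ in the metric $d$ is at most $8\Delta$.*

*Proof.* Part (a) follows by induction from the leaves. Part (b) follows from (a), because $\inf_{J_k}G\le c_k\le\sup_{J_k}G\le\inf_{J_{k+1}}G$. By (b) and the triangle inequality,
$$d\big(Z_J^G(q),Z_J^{G'}(q')\big)\le\sum_kd\big(Y_{J_k}^G(q),Y_{J_k}^{G'}(q')\big).\tag{12}$$

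We prove (c) by induction. On a leaf the map is monotone, and the leaf consists of at most two pieces on which $d$ is additive. Its variation is at most $4\Delta$. On a flat cell, (12) gives $4\cdot2\Delta$. On a rough cell the map follows $Y_{J_1}^G$ up to $c_1$, is constant on $(c_1,c_N]$, and then follows $Y_{J_N}^G$. Each of the two outer pieces and each of the two transitions contributes at most $2\Delta$. ∎

We need two elementary facts. First, let $Y$ have variation at most $B$, and let $h$ have constant sign with $|h|\le\eta$. Then
$$\int d\big(Y(q),Y(q+h(q))\big)\,dq\le\eta B.\tag{13}$$
To see this, bound the integrand by an increment of the cumulative variation over an interval of length $\eta$.

Second, clocks with weights $l_i$ select $i$ with probability $l_i/\sum_kl_k$. Raising $l_i$ by $\eta$ can change the selection only to $i$, and does so with probability at most $\eta/\sum_kl_k$. Compare two weight vectors $l,l'$ with their coordinatewise maximum. Their selections differ with probability at most
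$$\frac{\sum_i|l_i-l_i'|}{\min\{\sum_il_i,\ \sum_il_i'\}}.\tag{14}$$

*Proof of Theorem 2.*

*The law of $X_\mu$.* A redrawn threshold is uniform on $(c_1,c_N]$. Hence $T_J^G$ preserves Lebesgue measure on average, and it is independent of the variables in smaller cells. By induction and Lemma 1(b), $\mathbb P(Y_J^G(q)>t)=1-G(t)$ for almost every $t\in J$. At the root this says that $X_\mu$ has law $\mu$.

*Reduction to one move.* Carry out an optimal transport plan one pair of labels at a time. By the triangle inequality, it suffices to treat distribution functions related by $G'=G+\varepsilon\mathbf 1_{[s,t)}$, where $s<t$ are labels. Define
$$\beta_J=c_J(G')-c_J(G)\in[0,\varepsilon],$$
$$A_J=\mathbb E\int_{\mathbb R}d\big(Y_J^G(q),Y_J^{G'}(q)\big)\,dq,\qquad B_J=\mathbb E\int_{\mathbb R}d\big(Y_J^G(q),Y_J^{G'}(q+\beta_J)\big)\,dq.$$
We must show that $A_{[0,M]}\le C_0\,\varepsilon\,d(s,t)$. By (13),
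$$|A_J-B_J|\le8\Delta\beta_J.\tag{15}$$

Call $J$ *active* if its interior contains $s$ or $t$. On an inactive cell $G'-G$ is constant, so $B_J=0$. If the root is inactive, then $d(s,t)=1$ and (15) finishes the proof.

For active cells we establish
$$A_J\le e_J+\sum_{J_k\text{ active}}A_{J_k},\tag{16}$$
with the following local errors $e_J$.

*Leaves.* We have $Y_J^G(q-\varepsilon)\le Y_J^{G'}(q)\le Y_J^G(q)$. By monotonicity of $d$ and (13), we can take $e_J=8\Delta\varepsilon$.

*Flat cells.* By (12), $A_J\le\sum_kA_{J_k}$. An inactive child contributes at most $2\Delta\varepsilon$ if it lies in $[s,t]$, and zero otherwise. We take $e_J=8\Delta\varepsilon$ if some child lies in $[s,t]$, and $e_J=0$ if none does.

*Rough cells.* Write $\beta_k=\beta_{J_k}$, $\beta_0=\beta_{N+1}=0$ and $\beta^*=\max_k\beta_k$. This sequence is unimodal, so
$$\sum_{i=0}^N|\beta_{i+1}-\beta_i|=2\beta^*.$$
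Let $I_i'$ be the intervals defined by $G'$. Call $q$ *matched* if $T_J^G(q)\in I_i$ and $T_J^{G'}(q)\in I_i'$ for the same $i$.

An unmatched $q$ either lies in $(c_1,c_1+\beta_1]\cup(c_N,c_N+\beta_N]$, or is redrawn for both $G$ and $G'$ with different selections. By (14), the second case has expected measure at most $\sum_{i=1}^{N-1}|\beta_{i+1}-\beta_i|$. So unmatched thresholds have expected measure at most $2\beta^*$. They contribute at most $4\Delta\beta^*$ to $A_J$.

For matched $q$, put $p=T_J^G(q)\in I_i$. Then $T_J^{G'}(q)=p+h_i(p)$, where $h_i$ is a deterministic function on $I_i$ with values between $\beta_i$ and $\beta_{i+1}$. By (12), Lemma 1(b) and preservation of measure, matched thresholds contribute at most
$$\sum_{i=0}^N\ \sum_{k\in\{i,i+1\}\cap[1,N]}\mathbb E\int_{I_i}d\big(Y_{J_k}^G(p),Y_{J_k}^{G'}(p+h_i(p))\big)\,dp.$$
Insert the point $Y_{J_k}^{G'}(p+\beta_k)$ in each term. The function $h_i-\beta_k$ has constant sign, so by (13) the sum is at most
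$$\sum_kB_{J_k}+2\cdot2\Delta\sum_i|\beta_{i+1}-\beta_i|=\sum_kB_{J_k}+8\Delta\beta^*.$$
At most two children are active, and the others have $B_{J_k}=0$. By (15), replacing $B_{J_k}$ with $A_{J_k}$ for the active children costs at most $4\Delta\beta^*$. Hence (16) holds with $e_J=16\Delta\beta^*$.

*Summation.* Iterating (16) gives $A_{[0,M]}\le\sum_{J\text{ active}}e_J$. Let $j_0$ be the first level at which some cell lies in $[s,t]$. It exists because leaves have length at most $\frac12$. By monotonicity, $4^{-j_0}\le d(s,t)$.

Each level has at most two active cells, and always $e_J\le16\Delta\varepsilon$. The levels $j\ge j_0-1$ therefore contribute at most
$$32\varepsilon\sum_{j\ge j_0-1}4^{-j}\le171\,\varepsilon\,4^{-j_0}.$$

At the levels $j\le j_0-2$ only rough cells contribute. The interval $(s,t)$ meets at most two cells $P$ of level $j_0-1$, since it would otherwise contain one. Let $J\supset P$ be a rough cell of level $j$, and let $k(J,P)$ be the number of rough cells strictly between $P$ and $J$.

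Each averaging step has weight $1/4$ at a flat cell and at most $1/5$ at a rough one. The weight of $c_P$ in the mean of the child of $J$ containing $P$ is thus at most $4^{-(j_0-2-j)}(4/5)^{k(J,P)}$. Consequently
$$e_J\le256\,\varepsilon\,4^{-j_0}\sum_{P\subset J}(4/5)^{k(J,P)}.$$
For fixed $P$, different rough ancestors have different values of $k(J,P)$. These levels therefore contribute at most $256\cdot2\cdot5\,\varepsilon\,4^{-j_0}$.

In total, $A_{[0,M]}\le2731\,\varepsilon\,d(s,t)\le C_0\,\varepsilon\,d(s,t)$. ∎
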